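# Homology inference below the coupon collector bound

Claude

*Autonomous unpublished manuscript*

> A random sample determines the homology of a $d$-dimensional manifold of reach $\tau$ once it meets every patch of size $\tau$. For a small fixed error probability, the upper bound of Niyogi, Smale and Weinberger [1] and the coupon collector lower bound of Balakrishnan, Rinaldo, Singh and Wasserman [3] give the sample complexity
> $$n=\Theta\left(\tau^{-d}\log(1/\tau)\right).$$
> The hard instances in [3] are unions of many round spheres, so no smoothness assumption alone can improve this rate. In this note we ask what happens when the manifold is connected. If $d\ge2$ and the $j$-th derivatives of the manifold at scale $\tau$ are bounded by $\mu_1\cdots\mu_j$, with $\mu_j/j$ nondecreasing, we show that
> $$n=\Theta\left(\frac{\tau^{-d}\log(1/\tau)}{\sum_{j\le\log(1/\tau)}1/\mu_j}\right).$$
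> The coupon collector bound can therefore be beaten exactly when the Denjoy–Carleman series $\sum 1/\mu_j$ diverges. For analytic manifolds the gain is a factor $\log\log(1/\tau)$. We also determine the dependence on the number of components and on the error probability. When $\tau$ is fixed and the density is bounded above, the same series decides whether the minimax risk decays faster than exponentially. For connected analytic manifolds it is
> $$R_n=\exp\left(-\Theta\big(n^{d/(d-1)}\big)\right).$$

## 1 Introduction

Fix $2\le d<D$ and $0<a<b\le\infty$. We observe independent points $X_1,\dots,X_n$ from a distribution $P$ on an unknown $d$-dimensional manifold $M$. The density of $P$ with respect to volume lies between $a$ and $b$, so $\operatorname{vol}(M)\le1/a$. The sampling model of [3] is the case $b=\infty$. Writing $\mathcal H(M)$ for the homology, the minimax risk and the sample complexity are
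$$R_n=\inf_{\widehat{\mathcal H}}\sup_{M,P}P^n\big(\widehat{\mathcal H}\ne\mathcal H(M)\big),\qquad n(\epsilon)=\min\{n:R_n\le\epsilon\}.$$

**Manifold Assumptions.** Fix a sequence $\mu$ with $\mu_1=1$ and $\mu_j/j$ nondecreasing. Put $A_0=1$ and $A_j=\mu_1\cdots\mu_j$. Near $x\in M$, the manifold is parametrized over its tangent space by $\varphi_x(u)=x+u+g_x(u)$, with $g_x(u)$ normal to $T_xM$. We write $\|\nabla^jf\|=\sup_{|v|=1}|\partial_v^jf|$.

The supremum in $R_n$ is over the class $\mathcal M_k(\tau)$ of smooth compact manifolds without boundary in $[0,1]^D$ that have at most $k$ components, have reach at least $\tau$ (condition number at most $1/\tau$), and satisfy
$$\|\nabla^jg_x(0)\|\le A_j\tau^{1-j}\qquad(x\in M,\ j\ge2).$$
The choice $\mu_j=j$ gives analytic manifolds, and $\mu_j=j^s$ with $s>1$ gives Gevrey manifolds. A sphere of radius $\tau$ satisfies the bounds for every $\mu$. By the Denjoy–Carleman theorem, the corresponding function class is quasianalytic if and only if $\sum1/\mu_j=\infty$.

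Throughout,
$$\lambda=n\tau^d,\qquad L=\log(1/\tau),\qquad S(t)=\sum_{1\le j\le t}1/\mu_j .$$
Constants $c,C$ depend only on $d,D,a,b,\mu$ unless we say otherwise. The numbers $s_l=2^l/\mu_{2^l}$ are nonincreasing, and $s_0=1$. Grouping terms dyadically gives, for $2^i\le t<2^{i+1}$ and integers $r\ge1$,
$$\tfrac12(s_0+\dots+s_i)\le S(t)\le s_0+\dots+s_i,\qquad S(t^r)\le2rS(t).\tag{1}$$
Also $1\le S(t)\le1+\log t$.

The minimax problem was posed in [2]. The lower bound there, of order $\tau^{-d}\log(1/\epsilon)$, uses two manifolds that agree on an open set, which distinct connected analytic manifolds cannot do. The reconstruction theorems of [1, 4] require the sample to cover $M$ at scale $\tau$. Finite smoothness improves the rates for estimating $M$ once it is covered [5]. Our upper bound applies before coverage occurs. It rests on the propagation of smallness for quasianalytic functions, due to Bang [6] and developed by Nazarov, Sodin and Volberg [7].

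### 1.1 Local geometry

In this subsection and the next we measure lengths in units of $\tau$. Thus $M$ has reach at least $1$ and volume at most $C\tau^{-d}$, and the density is at least $a\tau^d$. Closed intrinsic balls are written $B_M(x,r)$.

We use two standard facts [1, 8]. First, a compact submanifold has reach at least $\rho$ if and only if
$$\operatorname{dist}(y-x,T_xM)\le|y-x|^2/(2\rho)\qquad(x,y\in M).\tag{2}$$
Second, there is a constant $r_0\le1/100$ such that, when the reach is at least $1$, $g_x$ is defined on $\{|u|\le10r_0\}$, satisfies $\|\nabla g_x\|\le1/10$ there, and its graph contains $M\cap B(x,10r_0)$.

Call a map *$C$-tame* at a point if $\|\nabla^jf\|\le C^jA_j$ there for all $j\ge1$. The next lemma is classical (see [9]). We include a proof because we need uniform constants.

**Lemma 1.** *A composition of two $C$-tame maps is $C'$-tame. So is the local inverse of a $C$-tame map with $\|(\nabla f)^{-1}\|\le C$. Here $C'$ depends only on $C$ and the dimensions.*

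*Proof.* The sequence $a_j=A_j/j!$ is log-convex, and $a_1=1$. Fix $j\ge2$ and put $\rho=a_j^{-1/(j-1)}$, so that $a_i\rho^{i-1}\le1$ for $1\le i\le j$. Replace each map $f$ by the degree $j$ Taylor polynomial of $u\mapsto(f(x+\rho u)-f(x))/\rho$.

The term of degree $i$ has norm at most $C^i$. Hence these polynomials are bounded on a complex ball, with radius and bound independent of $j$. The same holds, on a smaller ball, for their composition or inverse. Cauchy's estimate bounds its $j$-th derivative by $C'^jj!$. Undoing the scaling multiplies this by $\rho^{1-j}=a_j$. ∎

Let $M,M'\in\mathcal M_k(\tau)$, and put $\delta(x)=\operatorname{dist}(x,M')$.

**Lemma 2.** *There is $\delta_0>0$ such that, if $\delta\le\delta_0$ on $M$, the nearest point projection $\pi$ onto $M'$ maps $M$ diffeomorphically onto a union of components of $M'$.*

*Proof.* Let $v\in T_xM$ be a unit vector, $t=\sqrt{\delta_0}$ and $y=\varphi_x(tv)$. Applying (2) to $x,y$ and to $\pi(x),\pi(y)$ gives $\operatorname{dist}(v,T_{\pi(x)}M')\le Ct$. The kernel of $\nabla\pi(x)$ is the normal space of $M'$ at $\pi(x)$, so $\pi|_M$ is a local diffeomorphism when $\delta_0$ is small.

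Suppose $\pi(x)=\pi(z)$ for distinct $x,z\in M$. Then $z-x$ is normal to $T_{\pi(x)}M'$. But by (2) it makes an angle $O(\delta_0)$ with $T_xM$, a contradiction. So $\pi|_M$ is injective, and its image is open and closed. ∎

**Lemma 3.** *If $x\in M$ and $\delta(x)\le2r_0$, there is a $C_1$-tame map $f$ from $\{u\in T_xM:|u|\le2r_0\}$ to $\mathbb R^{D-d}$ such that*
$$\delta(\varphi_x(u))\le|f(u)|\le2\delta(\varphi_x(u)).$$

*Proof.* Each chart is tame throughout its domain. Indeed, near $y=\varphi_x(u)$ it is the composition of $\varphi_y$ with the inverse of the projection of $\varphi_y-x$ onto $T_xM$, and Lemma 1 applies.

Let $x'=\pi(x)$, let $g$ be the graph function of $M'$ at $x'$, and split vectors into tangent and normal parts there. Put
$$H(z)=(z-x')^\perp-g\big((z-x')^\top\big).$$
Then $|H|\ge\delta$. If $|z-x'|\le5r_0$, the point $\pi(z)$ lies on the graph of $g$. Since $H$ is $2$-Lipschitz, $|H(z)|\le2\delta(z)$. Take $f=H\circ\varphi_x$. ∎

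### 1.2 Upper bounding the minimax risk

An *interpolant* is a manifold $M'\in\mathcal M_k(\tau)$ that contains the sample and has a sample point on each component. One always exists: delete the unsampled components of $M$. Our estimator is the homology of an interpolant.

This choice can be made measurably. The class is compact in Hausdorff distance by the Arzelà–Ascoli theorem. By Lemma 2, only finitely many homologies occur, and the samples admitting an interpolant with a given homology form a closed set.

We need the Remez inequality in several variables.

**Lemma 4** (Brudnyi and Ganzburg [10]). *If $E$ is a subset of positive measure of a ball $B\subset\mathbb R^d$, and $p$ is a real polynomial of degree at most $q$, then*
$$\sup_B|p|\le\big(4d\,|B|/|E|\big)^q\sup_E|p|.$$

The inequality extends to vector-valued $p$ by applying linear functionals. Set
$$\Gamma=4^{d+1}d,\qquad\beta=\min\{\delta_0,r_0,1/(4\Gamma)\},\qquad\gamma=\alpha\min\{r_0/2,\beta^2/(2C_1)\}.$$
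Here $0<\alpha\le1$, and $\alpha=1$ except in the proof of Theorem 10.

The *cell* of level $l$ at $x$ is $Q_l(x)=\varphi_x(\{|u|\le2\gamma s_l\})$. It contains $B_M(x,2\gamma s_l)$, and we identify it with its parameter ball. If $\delta\le\beta^2$ somewhere on the cell, Lemma 3 applies at $x$. Let $q=2^l$, and let $p$ be the Taylor polynomial of $f$ at $0$ of degree $q-1$. Since $A_q/q!\le s_l^{-q}$,
$$|f-p|\le(\alpha\beta^2)^q\quad\text{on }Q_l(x).\tag{3}$$
As in [7], we combine this remainder estimate with the Remez inequality.

Put $T_i=(s_0+\dots+s_i)+s_i$. Call $i$ a *record* if $T_i\ge T_l$ for all $l\le i$.

**Lemma 5.** *If $i$ is a record and $\delta\le\beta^{2^i}$ on $Q_i(x)$, then $\delta\le\beta$ on $B_M(x,\gamma T_i)$.*

*Proof.* Let $q=2^l$ and $r=\gamma s_l$. We first show that, for any $z\in M$,
$$\delta\le\beta^{2q}\text{ on }B_M(z,r)\quad\Longrightarrow\quad\delta\le\beta^q\text{ on }B_M(z,2r).\tag{4}$$
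In the chart at $z$, the hypothesis and (3) give $|p|\le3\beta^{2q}$ for $|u|\le r/2$. Lemma 4 gives $|p|\le3\Gamma^q\beta^{2q}$ for $|u|\le2r$. Hence $\delta\le4\Gamma^q\beta^{2q}\le\beta^q$ on $Q_l(z)$.

Now put $t_l=\gamma(s_l+\dots+s_i)+\gamma s_i$. We show by downward induction that $\delta\le\beta^{2^l}$ on $B_M(x,t_l)$. The case $l=i$ is the hypothesis. For $l<i$ we have $t_{l+1}-r=\gamma(T_i-T_l)\ge0$ and $t_l=t_{l+1}+r$. So every point of $B_M(x,t_l)$ is within intrinsic distance $2r$ of some $z\in B_M(x,t_{l+1}-r)$. Apply (4) at $z$. Finally, $t_0=\gamma T_i$. ∎

The next lemma supplies a cell from which to start.

**Lemma 6.** *Let $\alpha=1$, and suppose $\lambda s_i^d\ge C_22^{i(d+1)}$ for a large constant $C_2$. Let $E\subset M$ be a Borel set. With probability at least $1-e^{-c\lambda\operatorname{vol}(E)}$, there is $x\in E$ such that every interpolant satisfies $\delta\le\beta^{2^i}$ on $Q_i(x)$.*

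*Proof.* Let $q=2^i$. Call a cell of level $i$ *good* if it contains a sample point and, for every polynomial of degree less than $q$, the maximum modulus on the cell is at most $2\Gamma^q$ times the maximum modulus at the sample points in it. For an interpolant, $f$ vanishes at these points. So on a good cell (3) gives $\delta\le(2\Gamma^q+1)\beta^{2q}\le\beta^q$.

These polynomials form a space of dimension at most $q^d$. Its unit sphere in the supremum norm has a $\frac12\Gamma^{-q}$-net of size at most $e^{Cq^{d+1}}$. If the cell is not good, the sample misses $\{|p|\ge\Gamma^{-q}\}$ for some $p$ in the net. By Lemma 4 this set fills at least half of the parameter ball, so its probability is at least $c\tau^ds_i^d$.

A maximal $5\gamma s_i$-separated subset of $E$ gives $m\ge c\operatorname{vol}(E)s_i^{-d}$ disjoint cells. Take a union bound over the choices of one net element for each cell. The probability that no cell is good is at most
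$$\exp\big(Cmq^{d+1}-cm\lambda s_i^d\big)\le\exp\big(-c'\lambda\operatorname{vol}(E)\big).\qquad∎$$

### 1.3 Lower bounds from random manifolds

Distributions on distinct connected analytic manifolds are mutually singular, so a comparison of finitely many hypotheses gives nothing. We will instead build manifolds that nearly agree outside a small set, and hide the remaining difference by a random analytic deformation. Mixtures of singular distributions were used for dimension estimation in [11].

Our constructions are hypersurfaces in $[0,\ell]^{d+1}\subset\mathbb R^D$, away from the boundary of this cube, where $\ell=c_*/\tau$. At the end they are shrunk by the factor $\ell$. Call a hypersurface *regular* if its reach is at least $1/C$ and every $g_x$ is $C$-tame at $0$, for some $C\ge1$ independent of $\ell$. If $c_*\le C^{-2}$, a connected regular hypersurface belongs to $\mathcal M_1(\tau)$ after shrinking. Below, $\zeta>0$ is a small constant that controls the distortion of densities.

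**Lemma 7.** *There is a constant $\Lambda=\Lambda(d,\zeta)$ with the following property. For every smooth compact connected hypersurface $N$ of reach at least $\Lambda$, and every integer $K\ge1$, there is an embedding $\Psi_N:N\to\mathbb R^{d+1}$ such that, with constants independent of $N$ and $K$:*

1. *$\Psi_N(N)$ is regular, $|\Psi_N(x)-x|\le C$, and $\nabla\Psi_N$ is within $\zeta$ of the inclusion.*
2. *If the regions bounded by $N$ and $N'$ agree outside $B(z,R_0)$, then $|\Psi_N-\Psi_{N'}|\le Ce^{-K}$ on $N\setminus B(z,R_0+CS(K))$.*

*Proof.* We truncate the classical construction of bump functions [12, §1.3]. Let $W\in\mathbb R^{d+1}$ have independent coordinates, each distributed as
$$\sum_{j\le K}\xi_j/\mu_j+Z/\sqrt K,$$
where the $\xi_j$ are uniform on $[-1,1]$, $Z$ is standard normal, and all are independent. Since $\mu_j\ge j$, we have $\mathbb E|W|\le C_0$.

The derivative of the density of $\xi_j/\mu_j$ has total variation $\mu_j$. Splitting the Gaussian into $r$ equal convolution factors shows that the $r$-th derivative of its density has $L^1$ norm at most
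$$(Kr)^{r/2}\le e^r(K+1)\cdots(K+r).$$
So the $j$-th derivative of the density of a coordinate has $L^1$ norm at most $e^jA_j$, for every $j$.

Let $h$ be the signed distance to $N$, and put $F(y)=\mathbb E\,h(y+W)$. Since $h$ is $1$-Lipschitz and $A_iA_j\le A_{i+j}$, the function $F$ is $C$-tame everywhere. Also $|F-h|\le C_0$. Within distance $\Lambda/2$ of $N$ we have $\|\nabla^2h\|\le2/\Lambda$. Hence, where $|h|\le C_0+1$,
$$|\nabla F-\nabla h|\le2C_0/\Lambda+2\,\mathbb P(|W|>\Lambda/4)\le C/\Lambda.$$
Therefore $F$ has exactly one zero on the normal segment of this tube through each $x\in N$, and no other zeros. Call this zero $\Psi_N(x)$. Implicit differentiation shows that $\nabla\Psi_N$ is within $C/\Lambda$ of the inclusion.

On the zero set, $|\nabla F|\ge1/2$. Taylor's formula and (2) then bound its reach from below. Lemma 1, applied to $y\mapsto((y-x)^\top,F(y))$ at a zero $x$, shows that its graph functions are tame. This proves part 1.

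For part 2, clip each Gaussian term to $[-2,2]$. This gives $\widetilde W$ with $|\widetilde W|\le CS(K)$ and $\mathbb E|W-\widetilde W|\le Ce^{-K}$. The same construction gives $\widetilde F$ and $\widetilde\Psi_N$. We have $|F-\widetilde F|\le Ce^{-K}$, and hence $|\Psi_N-\widetilde\Psi_N|\le Ce^{-K}$. Finally, $\widetilde\Psi_N(x)$ depends only on the part of the region within $CS(K)$ of $x$. ∎

Next let $G:\mathbb R^{d+1}\to\mathbb R^{d+1}$ be a centered Gaussian field with independent coordinates, each with covariance
$$\kappa(x,y)=\prod_{l=1}^{d+1}\operatorname{sech}(x_l-y_l).$$
Its spectral density, $\prod_l\frac12\operatorname{sech}(\pi\omega_l/2)$, decays exponentially. So its derivatives of order $j$ have standard deviation at most $C^{j+1}j!$. By the Sobolev inequality, the expected supremum of $\|\nabla^jG\|$ on a unit cube obeys a bound of the same form.

Sum these bounds over unit cubes, and over $j$ with geometric weights, and apply Markov's inequality. For $\eta=c\ell^{-d-1}$ we obtain an event $\mathcal G$ of probability at least $7/8$ on which
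$$\Phi=\mathrm{id}+\eta G$$
is $C$-tame on $[0,\ell]^{d+1}$, moves points by at most $1$, and has derivative within $\zeta$ of the identity. On $\mathcal G$, the map $\Phi$ is an embedding. It takes regular hypersurfaces to regular hypersurfaces, by (2) and Lemma 1.

Fix an estimator. For a configuration $u=(u_1,\dots,u_n)$ and a homology $H$, define
$$e(u,H)=\mathbb P\big(\mathcal G\text{ holds and }\widehat{\mathcal H}(\Phi(u_1),\dots,\Phi(u_n))\ne H\big).$$
Suppose $u$ is an i.i.d. sample from a regular hypersurface with homology $H$, drawn independently of $G$, and that its density remains admissible after deformation. Conditioning on $G$ shows that the maximum risk of the estimator is at least $\mathbb E\,e(u,H)$.

A *Blaschke product* will mean a finite product of functions $x\mapsto\tanh(x_l-t)$. Call $z=(z_1,\dots,z_n)$ *$\sigma$-resolved* if, for each $i$, some Blaschke product $B_i$ vanishes at every $z_j$ with $j\ne i$ and has $|B_i(z_i)|\ge\sigma$. Using one factor for each $j$, we can always achieve
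$$|B_i(z_i)|=\prod_{j\ne i}\tanh|z_i-z_j|_\infty.\tag{5}$$

**Lemma 8.** *Let $z$ be $\sigma$-resolved, and put $\Delta=c\eta\sigma^2/n^2$. If $|u_i-z_i|\le\Delta$ and $|u_i'-z_i|\le\Delta$ for all $i$, and $H\ne H'$, then*
$$e(u,H)+e(u',H')\ge1/2.$$

*Proof.* For real $x,y,t$,
$$\operatorname{sech}(x-y)\big(1-\tanh(x-t)\tanh(y-t)\big)=\operatorname{sech}(x-t)\operatorname{sech}(y-t).$$
So the kernel $\kappa(x,y)(1-B(x)B(y))$ is positive semidefinite when $B$ has one factor. By telescoping, it is positive semidefinite for every Blaschke product.

Let $\Sigma_z=(\kappa(z_i,z_j))_{ij}$. Taking $B=B_i$ gives $v^\top\Sigma_zv\ge\sigma^2v_i^2$ for all $v\in\mathbb R^n$. Averaging over $i$ gives $\Sigma_z\succeq(\sigma^2/n)I$.

The vector $\Phi(u)=(\Phi(u_i))_i$ is Gaussian, with mean $u$ and covariance $\eta^2\Sigma_u\otimes I$. The Frobenius norm of $\Sigma_u-\Sigma_z$ is at most $Cn\Delta$. For small $c$, the Kullback–Leibler divergence of $\Phi(u)$ from $\Phi(z)$ is therefore at most
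$$\frac{n^2\Delta^2}{2\eta^2\sigma^2}+C\Big(\frac{n^2\Delta}{\sigma^2}\Big)^2\le\frac1{32}.$$
The same holds for $u'$. By Pinsker's inequality, $\Phi(u)$ and $\Phi(u')$ are within $1/4$ in total variation. Hence $e(u,H)+e(u',H')\ge1-\frac14-2\,\mathbb P(\mathcal G^c)\ge\frac12$. ∎

We can now describe the main family of hypotheses. Fix a smooth connected hypersurface in the open unit cube, with volume in $(1/b,1/a)$, whose highest points include a flat horizontal disc. Dilate it by $\ell$. To the flat part attach smoothly a capped vertical cylinder of constant radius and length $c\ell$. On its axis mark points $y_1,\dots,y_J$ at heights $\sqrt\ell,2\sqrt\ell,\dots$ above the disc, where $J=\Theta(\sqrt\ell)$.

Fix two smooth replacements for a bounded segment of the cylinder. One leaves the topology unchanged. The other adds a handle, that is, it takes a connected sum with $S^1\times S^{d-1}$. By adding a bulge to the smaller one, we give them equal volume. For $\theta\in\{0,1\}^J$, let $N_\theta$ use the handle at $y_j$ if $\theta_j=1$, and the other piece if $\theta_j=0$. The radius, junction, cap and replacements are fixed at a scale large enough that $N_\theta$ has reach at least $\Lambda$ for all large $\ell$.

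The $N_\theta$ are connected and have equal volumes. Changing one bit of $\theta$ changes the first Betti number. The cylinder and its handles have volume $O(\ell)=o(\ell^d)$. So, for small $\zeta$ and on $\mathcal G$, the image under $\Phi\circ\Psi_{N_\theta}$ of the uniform distribution on $N_\theta$ has density in $[a,b]$ after shrinking.

## 2 Main results

**Theorem 9.** *There is $\tau_0>0$ such that the following holds uniformly for $\tau\le\tau_0$, $1\le k\le\tau^{-d}$ and $0<\epsilon\le1/100$. If $b=\infty$ or $k\ge2$, then*
$$n(\epsilon)=\Theta\left(\frac1{\tau^d}\left(\frac{\log(1/\tau)}{S(\log(1/\tau))}+\log\frac k\epsilon\right)\right).$$
*If $b<\infty$ and $k=1$, the upper bound still holds, and $n(\epsilon)\ge c\tau^{-d}L/S(L)$.*

Taking $k$ of order $\tau^{-d}$ recovers the rate of [1, 3]. Taking $k=1$ with $\epsilon$ fixed gives the rate stated at the beginning of this note.

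*Proof.* **Upper bound.** We show that, for $\lambda\ge C_2^2$,
$$R_n\le ke^{-c\lambda}+C\tau^{-d}e^{-c\lambda S(\lambda)}.\tag{6}$$
Work in units of $\tau$. Let $i^*$ be the largest index satisfying the hypothesis of Lemma 6. All smaller indices satisfy it too. Choose $i\le i^*$ to maximize $T_i$. Then $i$ is a record, and $T_i\ge T_0=2$.

For $l>i^*$ we have $s_l<(C_22^{l(d+1)}/\lambda)^{1/d}$. So the terms $s_l$ with $l>i^*$ and $2^{l(d+1)}\le\lambda/C_2$ sum to at most $2$. By (1),
$$cS(\lambda)\le S\big((\lambda/C_2)^{1/(d+1)}\big)\le T_i+2\le2T_i.$$

Take an intrinsic $\gamma$-net of $M$ with at most $C\tau^{-d}$ points, and apply Lemma 6 to $B_M(y,\gamma T_i/2)$ for each $y$ in the net. There are two kinds of ball.

- The ball is a whole component. There are at most $k$ distinct such balls, and each has volume at least $c$.
- The ball contains a shortest path of length $\gamma T_i/2$ from $y$. Disjoint small balls along this path show that its volume is at least $cT_i$.

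Thus Lemma 6 succeeds in every ball, except with the probability in (6). In that case Lemma 5 gives $\delta\le\beta\le\delta_0$ on all of $M$, for every interpolant $M'$. The projection of Lemma 2 fixes the sample, so its image meets every component of $M'$. It is therefore a diffeomorphism onto $M'$. This proves (6).

If $\lambda\ge C(L/S(L)+\log(k/\epsilon))$, then $\lambda\ge\sqrt L$, and (1) gives $S(\lambda)\ge S(L)/4$. For large $C$, the bound (6) is then at most $\epsilon$.

**The lower bound $L/S(L)$.** Suppose $\lambda\le c_1L/S(L)$, with $c_1$ small. Draw $\theta$ uniformly, and draw $U_1,\dots,U_n$ uniformly from $N_\theta$. Apply Lemma 7 with $K=\lfloor L^2\rfloor$, and put $u_i=\Psi_{N_\theta}(U_i)$.

Given $\theta$, the $u_i$ are independent, with density at most $C\tau^d$ on a regular hypersurface. A ball of radius $t$ meets this hypersurface in volume at most $C(t^d+t^{d+1})$. Since $\coth t-1\le Ce^{-t}/t$ and $d\ge2$,
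$$\mathbb E\prod_{j\ne i}\coth|u_i-u_j|_\infty\le(1+C\tau^d)^n\le e^{C\lambda}.$$
By (5) and Markov's inequality, $u$ is $\sigma$-resolved with probability at least $3/4$, where $\sigma=(4ne^{C\lambda})^{-1}$. The corresponding $\Delta$ in Lemma 8 is at least $e^{-CL}$.

By (1), the radius in part 2 of Lemma 7 is at most $R=CS(L)$. The balls $B(y_j,R)$ are disjoint and meet only the cylindrical part of $N_\theta$. So each has probability at most $C\tau^dS(L)$. Given $\theta$, the expected number of these balls containing no $U_i$ is at least
$$c\tau^{-1/2}e^{-C\lambda S(L)}\ge c\tau^{-1/2+Cc_1},$$
which tends to infinity as $\tau\to0$. The events that two different balls are empty are negatively correlated. By Chebyshev's inequality, the event $E$ that some ball is empty has probability at least $3/4$.

On $E$, obtain $\theta'$ from $\theta$ by flipping the bit of the first empty ball. The two hypersurfaces have equal volume and agree outside that ball. So $(\theta,U)\mapsto(\theta',U)$ is a measure-preserving involution of $E$. By Lemma 7, the points $u_i'=\Psi_{N_{\theta'}}(U_i)$ satisfy $|u_i-u_i'|\le Ce^{-K}\le\Delta$. Lemma 8 with $z=u$ now gives
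$$2\,\mathbb E\,e(u,\mathcal H(N_\theta))\ge\mathbb E\Big[\mathbf 1_E\big(e(u,\mathcal H(N_\theta))+e(u',\mathcal H(N_{\theta'}))\big)\Big]\ge\frac12\cdot\frac12.$$
Hence $R_n\ge1/8$, for every $k$ and $b$.

**The lower bound $\log(k/\epsilon)$ for $k\ge2$.** This is the test of [3], with a finite sample estimate. Work in the original units. Fix a connected analytic hypersurface in the open unit cube with volume in $(1/b,1/a)$. Add a row of $m=\min\{k-1,\lfloor\tau^{-1/2}\rfloor\}$ spheres of radius $\tau$, away from it and with centers $4\tau$ apart. Under the null, sample uniformly from the union. Under the alternative, first delete a uniformly chosen sphere.

Each sphere has null probability $w=\Theta(\tau^d)$. Let $Y$ count the unsampled spheres, and let $\nu=m(1-w)^n$ be its null mean. The likelihood ratio is $Y/\nu$, and $\mathbb EY^2\le\nu+\nu^2$. By the Paley–Zygmund inequality,
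$$2R_n\ge\mathbb E\min\{1,Y/\nu\}\ge\tfrac12\mathbb P(Y>\nu/2)\ge\frac{\nu}{8(1+\nu)}.$$
So $R_n\ge\frac1{32}\min\{1,me^{-C\lambda}\}$, and $R_n\le\epsilon$ requires $\lambda\ge c\log(k/\epsilon)$.

**The lower bound $\log(1/\epsilon)$ for $k=1$, $b=\infty$.** In $[0,\ell]^{d+1}$ take a sphere $N$ and an analytic copy $N'$ of $S^1\times S^{d-1}$, both of constant size, that cross transversally. Since $d\ge2$, their intersection contains $n^2$ distinct points. By (5) these points are $\sigma$-resolved for some $\sigma>0$. Let $\Delta$ be as in Lemma 8.

On each hypersurface, spread mass $w=C\tau^d$ uniformly, which ensures the density lower bound. Divide the remaining mass equally among the $\Delta$-neighborhoods of the $n^2$ points. Couple the two samples by using the same mixture labels. With probability at least $(1-w)^n/2$, the labels are $n$ distinct neighborhoods, and Lemma 8 applies. Thus $R_n\ge(1-w)^n/8\ge e^{-C\lambda}/8$, as required. ∎

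The last argument used an unbounded density. The next theorem shows that this was necessary.

**Theorem 10.** *Let $k=1$ and $b<\infty$. Fix a sufficiently small $\tau$, and let $n\to\infty$.*

1. *If $\sum1/\mu_j<\infty$, then $R_n=e^{-\Theta(n)}$.*
2. *If $\sum1/\mu_j=\infty$, then $R_n^{1/n}\to0$.*
3. *If $\mu_j=j$, then $R_n=\exp\big(-\Theta(n^{d/(d-1)})\big)$.*

*Proof.* Constants may now depend on $\tau$.

**Part 1.** The upper bound is (6). For the lower bound, take $K=\infty$ in the proof of Lemma 7 and omit the Gaussian term. Then $W$ is bounded. If $\theta$ and $\theta'$ differ in one bit, $\Psi_{N_\theta}$ and $\Psi_{N_{\theta'}}$ agree exactly outside a ball of bounded radius. The two image distributions share a part of mass at least $1/2$, so $R_n\ge2^{-n-1}$.

**Part 2.** Work in units of $\tau$. The intrinsic diameter of $M$ is at most $C\operatorname{vol}(M)$, by the packing argument used for (6). Given $\alpha$, divergence of the series provides a record $i$ for which $\gamma T_i$ exceeds this diameter for every admissible $M$. Put $q=2^i$. Lemmas 5 and 2 give
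$$\mathcal H(M')\ne\mathcal H(M)\quad\Longrightarrow\quad\max_{Q_i(x)}\delta>\beta^q\ \text{ for every }x\in M.\tag{7}$$

Let $t=(\alpha\beta^2)^q$. If $\delta\le t$ on a fraction at least $\alpha$ of a cell, then (3) and Lemma 4 give $\delta\le3(4d/\alpha)^qt+t\le\beta^q$ on the whole cell. Cover $M$ by cells of total volume at most $C\operatorname{vol}(M)$. By (7), every $M'$ with the wrong homology satisfies $P(\delta\le t)\le C\alpha$, where $C$ does not depend on $\alpha$.

Take a finite $t$-net of $\mathcal M_1(\tau)$ in Hausdorff distance. If an interpolant has the wrong homology, then by Lemma 2 so does a net element within distance $t$ of it. The whole sample lies within $t$ of that element. Hence $R_n\le C_\alpha(C\alpha)^n$, where $C_\alpha$ is the size of the net. Since $\alpha$ is arbitrary, $R_n^{1/n}\to0$.

**Part 3, upper bound.** Since $A_j=j!$, the maps $f$ of Lemma 3 extend holomorphically, with a uniform bound, to a complex ball $\Omega\subset\mathbb C^d$ of fixed radius. Fix $\alpha$ so small that $\Omega$ contains the real ball $B=\{|u|\le2\gamma\}$. Cover $M$ by boundedly many cells.

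Suppose $M'$ has the wrong homology and meets one of these cells. By (7), some coordinate of $f$ belongs to
$$\mathcal F=\Big\{F\text{ holomorphic on }\Omega:\ \sup_\Omega|F|\le C,\ \max_B|F|\ge c\Big\}.$$
This family is compact by Montel's theorem. We make the following claim.

*For every integer $m\ge1$ there are at most $e^{Cm^d}$ sets, each of volume at most $Ce^{-cm}$, such that the zeros in $B$ of any $F\in\mathcal F$ lie in one of them.*

Fix $F_0\in\mathcal F$ and a point of $B$. Choose real orthonormal coordinates $(v,w)\in\mathbb R^{d-1}\times\mathbb R$ centered there, with $F_0(0,\cdot)\not\equiv0$. There are small $r,r'>0$ such that $F_0$ has no zero on the complex set $\{|v|_\infty\le3r,\ |w|=r'\}$.

The same holds for all $F$ near $F_0$. By the Weierstrass preparation theorem, the zeros of such an $F$ in the polydisc are those of a polynomial
$$w^\nu+\sum_{j<\nu}h_j(v)w^j,$$
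where $\nu$ is fixed and the $h_j$ are holomorphic and uniformly bounded. If $\nu=0$ there are no zeros.

Otherwise, expand each $h_j$ in powers of $v/(3r)$, discard the terms of degree at least $m$, and round the remaining coefficients to precision $e^{-m}$. This is the usual entropy estimate for analytic functions [13]. It produces at most $e^{Cm^d}$ polynomials, and the error for $|v|_\infty\le r$ is at most $Ce^{-m}$.

In the real box $\{|v|_\infty<r,\ |w|<r'\}$, the zeros of $F$ therefore lie where one of these polynomials has modulus at most $Ce^{-m}$. Since the polynomial is monic in $w$, this set has volume at most $Ce^{-m/\nu}$. For each $F_0$, finitely many boxes cover $B$, and they all work on one neighborhood of $F_0$. Finitely many such neighborhoods cover $\mathcal F$. The claim follows.

Combining the cells, $M\cap M'$ lies in one of $e^{Cm^d}$ sets that depend only on $M$ and $m$. Since $b<\infty$, each has probability at most $Ce^{-cm}$. A union bound, as in [14], gives
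$$R_n\le\exp(Cm^d+Cn-cmn).$$
Take $m=\lfloor c'n^{1/(d-1)}\rfloor$ with $c'$ small.

**Part 3, lower bound.** Fix two connected analytic hypersurfaces in the open unit cube that have different homology, have volumes in $(1/b,1/a)$, and cross transversally at some point. They can be obtained by analytic approximation of smooth ones. Dilate them by $\ell$, and give each its uniform distribution.

A piece of their intersection is a graph over a cube of side $c\le1$ in some $d-1$ of the coordinates. Let $m=\lceil n^{1/(d-1)}\rceil$. Choose $z_1,\dots,z_n$ in the intersection, above distinct points of the grid with $m$ values in each coordinate and spacing $c/m$.

Let $B_i$ be the product of $\tanh(x_l-t)$ over these coordinates $l$ and all grid values $t\ne z_{i,l}$. It vanishes at every $z_j$ with $j\ne i$. Each coordinate contributes to $|B_i(z_i)|$ a factor of at least
$$\Big(\frac c{2m}\Big)^{m-1}\min_{0\le j<m}j!\,(m-1-j)!\ \ge\ e^{-Cm}.$$
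So Lemma 8 applies with $\Delta\ge e^{-Cm}$.

Under either distribution, the probability that the $i$-th point falls within $\Delta$ of $z_i$ for every $i$ is at least $(c\Delta^d)^n$. Averaging Lemma 8 over the two conditional distributions gives
$$R_n\ge\tfrac14(c\Delta^d)^n\ge\exp\big(-Cn^{d/(d-1)}\big).\qquad∎$$

## 3 Discussion

Theorem 9 separates two sources of the logarithm in [3]. Every component has to be sampled, which costs $\log k$ at any smoothness. Within a component, a handle can be hidden only if a stretch of length about $\tau S(L)$ goes unsampled, and ruling this out costs $L/S(L)$. For connected manifolds and fixed $\epsilon$ we obtain the following rates.

| Class | Order of $\mu_j$ | Order of $n(\epsilon)$ |
|---|---|---|
| Gevrey | $j^s$, $s>1$ | $\tau^{-d}\log(1/\tau)$ |
| Denjoy | $j\log j$ | $\tau^{-d}\log(1/\tau)/\log\log\log(1/\tau)$ |
| Analytic | $j$ | $\tau^{-d}\log(1/\tau)/\log\log(1/\tau)$ |

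Our upper bounds recover the diffeomorphism type of $M$, while the connected lower bounds use only the first Betti number. For connected manifolds, these two estimation problems therefore have the same rates.

The estimator searches over all interpolating manifolds, and we make no claim that it can be computed efficiently. It also uses exact observations. We leave open how much noise the improvement tolerates, and the exact order of $\log R_n$ in Theorem 10 for quasianalytic classes other than the analytic one.
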